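# How Little Damping Do Hybrid Energy-Based Models Need? A Sharp Rank Condition for Softmax and Tanh Networks with Constant Interconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian hybrid energy-based models (EBMs) come with a stability guarantee that assumes dissipation in every direction of the state space. We determine how far this assumption can be weakened when the interconnection matrix $J$ and the matrix $C$ of damped directions are constant, while the damping gain may depend on the state. We treat networks of any width and depth whose first hidden layer is softmax, tanh or logistic, and whose deeper layers are of these types, polynomial or exponential. All trajectories converge for all weights if and only if $(J,C)$ satisfies Kalman's rank condition. The least rank of damping that gives this guarantee is therefore the largest multiplicity of an eigenvalue of $J$, which can be one in every dimension. The proof rests on an observability theorem: if such bounded networks are added to the dynamics and output of an observable linear system, each output signal comes from only finitely many initial states. Convergence holds at a power-law rate, and models with two hidden neurons show that the exponent can be arbitrarily small. Three-dimensional examples show that the guarantee fails for hard-tanh and normalization layers, and for state-dependent $J$ under a pointwise rank condition.

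## 1 INTRODUCTION

*Energy-based models* generate their dynamics from a learned Lyapunov function [2, 3]. Betteti and Laurenti [1] adapted them to system identification through a *hybrid* architecture, in which only the visible layer evolves and the first hidden activation is bounded. Their port-Hamiltonian model is $\dot x=-Q(x)\nabla E(x)$. They obtain an absorbing invariant ball when the symmetric part of $Q$ is uniformly positive definite, with a radius that diverges as the smallest eigenvalue of that part tends to zero [1, Corollary 12]. Physical energy is seldom dissipated in this way. Friction acts on velocities, and a large structure may carry a single damper. Energy then has to travel through the lossless interconnection before it can leave the system, and a nonlinear oscillation may avoid the damper forever.

Existing results for neural port-Hamiltonian models exclude such oscillations by assuming strict dissipation. This is so for convex energies [5] and for recent architectures with several equilibria [6, 7]. The sequel [4] to [1] allows semidefinite damping and proves invariance of energy sublevel sets, but its decay estimates assume a lower bound on the dissipation along the energy gradient. For linear systems, the absence of undamped modes is characterized by Kalman's rank condition [8]. For nonlinear passive systems, it is a detectability hypothesis that must be checked for the energy at hand [9]. Observability criteria for recurrent networks, such as [10], separate states by applying inputs, which are unavailable here. Controllability of a linear system survives bounded Lipschitz perturbations [11], but the absence of undamped oscillations does not, as Section 6 shows. We know of no earlier characterization of the damping under which a nonconvex neural energy is guaranteed to converge for every choice of weights.

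**Contributions.** For constant $J$ and $C$, and for the activations listed in the abstract, which include the softmax and polynomial layers used in [1], we prove:

- a *sharp rank condition* for convergence at all weights, together with a power-law rate and the exact minimal rank of the damping (Theorem 7, Corollary 8);
- an *observability theorem* for linear systems perturbed by deep networks, valid at every state and for all weights (Theorem 6);
- *limits on further improvement*: the decay exponent has no uniform positive lower bound, and the result extends neither to all activations allowed in [1] nor to state-dependent $J$ under a pointwise rank condition (Propositions 9–11).

One step of the proof combines Ax's theorem [12] with curve selection. This idea is due to Wang [13], who used it to show that homoscedastic Gaussian mixtures have finitely many critical points; it was extended in [14, 15]. As Améndola and Rodriguez [14] make explicit, the method needs an algebraic set with finite fibers over the exponential variables. For Gaussian mixtures, these fibers solve an invertible linear system. Ours are defined by all time derivatives of an output. Our main technical step, Proposition 5, controls them by driving neurons into saturation in complex time.

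Sections 2 and 3 collect the tools and state the problem. Section 4 treats observability, Section 5 derives the rank condition, and Section 6 gives the examples. Section 7 lists open questions.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal I_d$ for the identity matrix, $\mathbf 1$ for the all-ones vector, and $B_r$ for the closed ball of radius $r$ about the origin. The Lie derivative along a vector field $X$ is $\mathcal L_X$. The letter $K$ denotes a positive constant that may change from line to line.

### 2.1 The rank condition

A pair $A\in\mathbb R^{d\times d}$, $C\in\mathbb R^{m\times d}$ satisfies the *rank condition* if
$$\bigcap_{l=0}^{d-1}\ker(CA^l)=\{0\}.$$
In that case $x\mapsto\max_{0\le t\le T}\|Ce^{tA}x\|$ is a norm on $\mathbb C^d$ for every $T>0$.

### 2.2 Tools from real and complex geometry

We use five classical results.

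**(T1) Ax's theorem** ([12]; in this form, [14, Proposition 3.5]). Let $u_1,\dots,u_\ell$, with $\ell\ge1$, be real-analytic functions on an interval whose derivatives are linearly independent over $\mathbb Q$. Then $\mathbb C(u_1,\dots,u_\ell,e^{u_1},\dots,e^{u_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.

**(T2) Curve selection** ([16]; [17, Proposition 8.1.13] for semialgebraic sets). If $a$ lies in the closure of a semianalytic set $Y$, there is a real-analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=a$ and $\gamma((0,1))\subset Y$.

**(T3) Łojasiewicz's inequality** [16]. Let $\Lambda\ge0$ be real analytic on $\mathbb R^d$, with nonempty zero set $Z$. On each compact set, $\operatorname{dist}(x,Z)^N\le K\Lambda(x)$ for some $N$ and $K$.

**(T4) Its global semialgebraic form** [17, Proposition 2.6.2 and Theorem 2.6.6]. Let $f\ge0$ and $0\le\varphi\le1$ be continuous semialgebraic functions on a closed semialgebraic set $Y$, with $\varphi=0$ wherever $f=0$. Then $\varphi(a)^N\le K(1+\|a\|)^Nf(a)$ on $Y$ for some $N$ and $K$.

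**(T5) Fiber dimension** [18]. Let $Z\to Z'$ be a dominant morphism of irreducible complex affine varieties with $\dim Z>\dim Z'$. Every nonempty fiber has positive dimension, and is therefore unbounded.

## 3 PROBLEM STATEMENT

Substituting the feedforward hidden states of [1], with biases, into the layered energy leaves the following function of the visible state.

**Definition 1 (Admissible hybrid energy).** Let $\mathcal F_2,\dots,\mathcal F_L$ be convex $C^1$ functions, with activations $\Psi_h=\nabla\mathcal F_h$. For $x\in\mathbb R^d$, set $x_{(2)}=W_2x+b_2$ and $x_{(h)}=W_h\Psi_{h-1}(x_{(h-1)})+b_h$ for $h\ge3$. The *hybrid energy* is
$$E(x)=\tfrac12\|x\|^2-b_1^\top x-\sum_{h=2}^L\mathcal F_h(x_{(h)}).\tag{1}$$
It is *admissible* if

- (i) $\Psi_2$ consists of softmax blocks, tanh units or logistic units, with any positive gains;
- (ii) each deeper $\Psi_h$ consists of such blocks and units, exponential units or polynomial blocks.

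The widths, depth, weights and biases are unrestricted.

**Definition 2 (Partially damped EBM).** Let $J=-J^\top\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{m\times d}$. Let $S:\mathbb R^d\to\mathbb R^{m\times m}$ be locally Lipschitz, with $S(x)+S(x)^\top\succ0$ at every $x$. The *partially damped EBM* is
$$\dot x=-Q(x)\nabla E(x),\qquad Q(x)=C^\top S(x)C-J.\tag{2}$$

The choice $C=\mathcal I_d$, $J=0$ gives the fully damped models of [1] with locally Lipschitz $Q$. In general, $Q+Q^\top$ has the same rank as $C$, and
$$\dot E=-y^\top S(x)y\le0,\qquad y=C\nabla E(x).\tag{3}$$
Following [1], we call a compact set *absorbing invariant* if it is forward invariant and every trajectory has a limit in it. A guarantee by design has to hold wherever training ends, which leads to the following question.

**Problem 1.** For which pairs $(J,C)$ does (2) have an absorbing invariant set for every admissible energy? How small can the rank of $C$ be?

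By (3), dissipation stops on the motions of the lossless system $\dot x=J\nabla E$ whose output $y$ vanishes identically. Problem 1 is thus a question of observability.

## 4 OBSERVABILITY FOR ALL WEIGHTS

We first put all admissible layers in a common form. Partition $\{1,\dots,n\}$ into blocks, and write $j\sim i$ when $i$ and $j$ share a block. Let $\Sigma\subset\mathbb C^n$ be the set of vectors whose entries sum to one on each block, and let $\Delta=\Sigma\cap\mathbb R^n_{\ge0}$. For $q,z\in\mathbb C^n$, define
$$(q\star z)_i=\frac{q_ie^{z_i}}{\sum_{j\sim i}q_je^{z_j}}$$
when no denominator vanishes. Then $(q\star z)\star z'=q\star(z+z')$ whenever the left side is defined.

**Definition 3 (Network map).** Let $W\in\mathbb R^{n\times d}$ have rows $w_i^\top$, let $b\in\mathbb R^n$, and put $p(x)=\mathbf 1\star(Wx+b)\in\Delta$. Define recursively
$$\Xi_j(p)=\sigma_j\big(P_j(p,\Xi_1(p),\dots,\Xi_{j-1}(p))\big),\qquad j=1,\dots,k,\tag{4}$$
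where $P_j$ is a real polynomial and $\sigma_j(u)$ is $e^u$ or $1/u$. In the second case, the argument of $\sigma_j$ must not vanish for any $p\in\Delta$. A *network map* is a map $x\mapsto G(p(x),\Xi(p(x)))$, with $G$ a real polynomial map.

**Proposition 4 (Basic properties).** *Network maps are real analytic, bounded and globally Lipschitz. If $E$ is admissible, then $g(x)=x-\nabla E(x)$ is a network map.*

*Proof.* Analyticity is clear, and boundedness follows from compactness of $\Delta$. We have $\nabla p_i=p_i(w_i-\sum_{j\sim i}p_jw_j)$ and $\sigma_j'=\chi_j(\sigma_j)$, where $\chi_j(u)$ is $u$ or $-u^2$. Derivatives of network maps are therefore network maps, and hence bounded.

Finitely many network maps can be written with the same $p$ and $\Xi$, by concatenation. A tanh or logistic unit is a linear function of a softmax block of size two. A deeper softmax block is built from exponentials and the reciprocal of their sum, which is positive on $\Delta$. So $\Psi_h(x_{(h)})$ for $h\ge2$, and $x_{(h)}$ for $h\ge3$, are network maps. The same then holds for
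$$g=b_1+W_2^\top\Psi_2(x_{(2)})+\sum_{h\ge3}(Dx_{(h)})^\top\Psi_h(x_{(h)}).\qquad\square$$

For the rest of this section, consider the system
$$\dot x=Ax+g_1(x),\qquad y=Cx+g_2(x),\tag{5}$$
where $g_1,g_2$ are network maps given by polynomials $G_1,G_2$ and common $p,\Xi$.

**Polynomial lift.** Treating the activations as extra states makes (5) polynomial, a standard device [19]. For $\omega=(x,p,\xi)$ in $\mathcal M=\mathbb C^d\times\Sigma\times\mathbb C^k$, define a vector field $X$ recursively by
$$\begin{aligned}
\dot x&=Ax+G_1(p,\xi),\\
\dot p_i&=p_i\Big(w_i-\sum_{j\sim i}p_jw_j\Big)^{\!\top}\dot x,\\
\dot\xi_j&=\chi_j(\xi_j)\Big(\partial_pP_j\,\dot p+\sum_{l<j}\partial_{\xi_l}P_j\,\dot\xi_l\Big).
\end{aligned}$$
This field is tangent to $\mathcal M$. The map $\iota(x)=(x,p(x),\Xi(p(x)))$ sends solutions of (5) to solutions of $X$, and the output becomes $\eta(\omega)=Cx+G_2(p,\xi)$. The indistinguishable pairs form the algebraic set
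$$\mathcal V=\{(\omega,\omega')\in\mathcal M^2:\ \mathcal L_X^l\eta(\omega)=\mathcal L_X^l\eta(\omega')\text{ for all }l\ge0\}.$$

To move in complex time, we follow the field $\zeta X$, with $\zeta\in\mathbb C\setminus\{0\}$, for a real time $\tau\in[0,T]$. *A pair of solutions of $\zeta X$ that starts in $\mathcal V$ stays in $\mathcal V$.* Indeed, each defining difference is analytic in $\tau$, and all its derivatives vanish at $\tau=0$.

We also need shifted deeper layers. For $c\in\mathbb C^k$, define $\Xi(p;c)$ by the recursion (4) with $P_j+c_j$ in place of $P_j$. It is holomorphic on the open set $\mathcal U\subset\mathbb C^n\times\mathbb C^k$ where no division by zero occurs, and $\mathcal U\supset\Delta\times\{0\}$.

For $I\subset\{1,\dots,n\}$, let $\mathcal V_I$ be the set of pairs $((x,p,\xi),\omega')\in\mathcal V$ with $p_i=0$ for all $i\notin I$. Call $I$ *escaping* if some sequence in $\mathcal V_I$ satisfies
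$$\|x\|\to\infty,\qquad(p,\xi)\to(p^*,\Xi(p^*)),\qquad\omega'\to\omega^*,\tag{6}$$
where $\omega^*\in\mathcal M$ and $p^*\in\Delta$ has support exactly $I$.

The next proposition excludes such sequences. If the neurons move slowly, the linear part of the output reveals that $x$ is large. If some move fast, they can be saturated in a vanishing amount of complex time, which produces a smaller escaping set.

**Proposition 5 (No escape to infinity).** *If $(A,C)$ satisfies the rank condition, no set $I$ is escaping.*

*Proof.* Suppose that $I$ is escaping and minimal under inclusion. It meets every block. In each block, choose one index in $I$ and subtract its row of $W$ from all rows of the block. This changes neither $p(x)$ nor $X$. We may thus assume that each block contains an index $i\in I$ with $w_i=0$.

**Step 1: the time scale.** Apply (T2) to the real semialgebraic set
$$\{(1/\|x\|,\ x/\|x\|,\ p,\ \xi,\ \omega'):\ ((x,p,\xi),\omega')\in\mathcal V_I,\ x\ne0\}$$
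at a limit point supplied by (6). We obtain a curve $(\omega_\varepsilon,\omega'_\varepsilon)$ in $\mathcal V_I$, with $\omega_\varepsilon=(x_\varepsilon,p_\varepsilon,\xi_\varepsilon)$, along which (6) holds as $\varepsilon\downarrow0$. Moreover, $x_\varepsilon$ is a convergent Laurent series with a pole at $0$. After replacing $\varepsilon$ by $\varepsilon^{d!}$, all its exponents are multiples of $d!$. Each $\sigma_j$ is locally invertible, so $\xi_\varepsilon=\Xi(p_\varepsilon;c_\varepsilon)$ with $c_\varepsilon\to0$. From now on $\varepsilon$ is small.

For $i\in I$ and $l\ge1$, put $a_{il}=w_i^\top A^lx_\varepsilon$. Let $\kappa\ge0$ be the least number such that $a_{il}=O(\varepsilon^{-\kappa l})$ for all $i\in I$ and $l\le d$. It is an integer, and
$$\varepsilon^{\kappa l}a_{il}=\alpha_{il}+O(\varepsilon),\qquad 1\le l\le d,\tag{7}$$
for constants $\alpha_{il}\in\mathbb C$. If $\kappa>0$, these constants are not all zero. By the Cayley–Hamilton theorem, $(a_{il})_{l\ge1}$ obeys a linear recurrence of order $d$ whose coefficients do not depend on $\varepsilon$. Hence
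$$|a_{il}|\le K^l\varepsilon^{-\kappa d}\qquad\text{for all }l\ge1.\tag{8}$$

**Step 2: tracking a reference path.** Let $\Gamma\subset\Sigma$ be compact, with $\Gamma\times\{0\}\subset\mathcal U$. Since $q\star0=q$ on $\Sigma$, compactness gives $\delta,M>0$ with the following property. If $q\in\Gamma$, $\|u\|_\infty\le\delta$ and $\|c\|\le\delta$, then $p=q\star u$ is defined, $(p,c)\in\mathcal U$, and
$$|p_i|\le2|q_i|\ \text{ for all }i,\qquad\|G_j(p,\Xi(p;c))\|\le M\ \text{ for }j=1,2.\tag{9}$$
Choose $t_0>0$ so that $\|v\|\le3Mt_0$ implies $\|Wv\|_\infty\le\delta/2$ and $\|Av\|\le M$.

Let $|\zeta|T\le t_0$, and let $z:[0,T]\to\mathbb C^n$ be continuous, with $q(\tau)=p^*\star z(\tau)\in\Gamma$. Using the principal logarithm, put
$$\varrho_i(\tau)=\log\frac{p_{\varepsilon,i}}{p_i^*}+\sum_{l\ge1}a_{il}\frac{(\zeta\tau)^l}{l!}-z_i(\tau)\qquad(i\in I),$$
and put $\varrho_i=0$ for $i\notin I$. Suppose that $\|c_\varepsilon\|\le\delta$ and that $\|\varrho(\tau)\|_\infty\le\delta/2$ on $[0,T]$. We claim that the solution of $\zeta X$ from $\omega_\varepsilon$ exists on $[0,T]$ and has the form
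$$x=e^{\zeta\tau A}x_\varepsilon+v,\qquad p=q(\tau)\star(\varrho+Wv),\qquad\xi=\Xi(p;c_\varepsilon),\qquad\|v\|\le2M|\zeta|\tau.\tag{10}$$

To see this, define $p$ and $\xi$ from $(\tau,v)$ by (10), and solve
$$\frac{dv}{d\tau}=\zeta\big(Av+G_1(p,\xi)\big),\qquad v(0)=0.$$
While $\|v\|\le3Mt_0$, the right side is defined and has norm at most $2M|\zeta|$. So $v$ exists on $[0,T]$ and obeys the stated bound. The series in $\varrho_i$ equals $w_i^\top(e^{\zeta\tau A}-\mathcal I_d)x_\varepsilon$, and both $p^*$ and $p_\varepsilon$ vanish outside $I$. Therefore $p=p_\varepsilon\star W(x-x_\varepsilon)$. The chain rule now shows that $(x,p,\xi)$ solves $\zeta X$ and starts at $\omega_\varepsilon$.

**Step 3: the slow case $\kappa=0$.** Take $\Gamma=\{p^*\}$, $z=0$ and $\zeta=1$. By (8),
$$|\varrho_i(\tau)|\le o(1)+e^{K\tau}-1.$$
Step 2 thus applies on an interval $[0,T]$ independent of $\varepsilon$. After shrinking $T$, the solutions from $\omega'_\varepsilon\to\omega^*$ also exist and are uniformly bounded there. The two solutions have the same output, so (9) and (10) give
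$$\max_{0\le\tau\le T}\|Ce^{\tau A}x_\varepsilon\|=O(1).$$
By the rank condition, $x_\varepsilon$ is bounded. This contradicts (6).

**Step 4: the fast case $\kappa\ge1$.** Define
$$\pi_i(s)=\sum_{l=1}^d\alpha_{il}\frac{s^l}{l!}\quad(i\in I),\qquad\pi_i=0\quad(i\notin I).$$
The expression $\Xi(p^*\star\pi(s))$ is defined at $s=0$ and at all but countably many $s\in\mathbb C$. This follows by induction over its divisions. At each stage, the next denominator is holomorphic on an open set with countable complement, and such a set is connected. The denominator is nonzero at $s=0$ because $p^*\in\Delta$. So it has at most countably many zeros.

We can therefore choose $\lambda\in\mathbb C$ with $|\lambda|=1$ such that

- (a) $\Xi(p^*\star\pi(\lambda\tau))$ is defined for all $\tau\ge0$;
- (b) the real polynomial $\tau\mapsto\operatorname{Re}(\pi_i-\pi_j)(\lambda\tau)$ is nonconstant whenever $\pi_i\ne\pi_j$.

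Condition (a) excludes countably many $\lambda$. Condition (b) excludes finitely many, since all the $\pi_i$ vanish at $0$.

In each block, consider the distinct polynomials $\pi_i$ with $i\in I$. By (b), the real part of one of them exceeds that of every other by at least $\beta\tau$ along the ray, for some $\beta>0$ and all large $\tau$. Let $I'\subset I$ consist of the indices that carry the dominant polynomial of their block. Some $\pi_i$ is nonzero, and its block also contains an index in $I$ whose polynomial is zero. Hence $I'\subsetneq I$.

Put $q(\tau)=p^*\star\pi(\lambda\tau)$. The entries of $p^*$ on $I$ are positive, so the dominant terms of a denominator cannot cancel. As $\tau\to\infty$,
$$q(\tau)\to p^{**},\qquad q_i(\tau)=O(e^{-\beta\tau})\ \text{ for }i\notin I',\tag{11}$$
where $p^{**}\in\Delta$ is $p^*$ restricted to $I'$ and renormalized on each block. The set $\Gamma=q([0,\infty))\cup\{p^{**}\}$ is compact, and $\Gamma\times\{0\}\subset\mathcal U$ by (a).

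Apply Step 2 with this $\Gamma$ and with
$$z(\tau)=\pi(\lambda\tau),\qquad\zeta=\lambda\varepsilon^\kappa,\qquad T=(\log\varepsilon)^2.$$
Then $|\zeta|T\to0$. Using (7) for $l\le d$ and (8) for $l>d$, we get
$$\max_{[0,T]}|\varrho_i|\le o(1)+K\varepsilon T^d+\varepsilon^\kappa(KT)^{d+1}e^{K\varepsilon^\kappa T}\longrightarrow0.$$
So (10) holds. The solution of $\zeta X$ from $\omega'_\varepsilon$ also exists on $[0,T]$, and it moves by $O(|\zeta|T)$.

Let $\Omega_\varepsilon=((x,p,\xi),\omega')\in\mathcal V$ be the pair reached at $\tau=T$. By (9)–(11),
$$\frac{\|x\|}{\|x_\varepsilon\|}\to1,\qquad(p,\xi)\to(p^{**},\Xi(p^{**})),\qquad\omega'\to\omega^*,\tag{12}$$
and the function $f=\sum_{i\notin I'}|p_i|$ satisfies $f(\Omega_\varepsilon)=O(e^{-\beta(\log\varepsilon)^2})$.

**Step 5: exact saturation.** On $\mathcal V$, let $\varphi=\min\{1,\operatorname{dist}(\cdot,\mathcal V_{I'})\}$, with $\varphi=1$ if $\mathcal V_{I'}$ is empty. The zero set of $f$ is $\mathcal V_{I'}$, so (T4) applies. The norm of $\Omega_\varepsilon$ grows at most like a power of $1/\varepsilon$, while $f(\Omega_\varepsilon)$ decays faster than every power of $\varepsilon$. Hence $\varphi(\Omega_\varepsilon)\to0$.

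There are thus points of $\mathcal V_{I'}$ at distance $o(1)$ from $\Omega_\varepsilon$, and they also satisfy (12). Since $p^{**}$ has support $I'$, the set $I'$ is escaping. This contradicts the minimality of $I$. $\square$

**Theorem 6 (Observability up to finitely many states).** *Let $(A,C)$ satisfy the rank condition, and let $g_1,g_2$ be any network maps. For every $x^\circ\in\mathbb R^d$ and $T>0$, only finitely many initial states of (5) produce the same output as $x^\circ$ on $[0,T]$.*

*Proof.* Solutions of (5) are global and analytic. The states in question therefore form the set
$$Y=\{x\in\mathbb R^d:\ (\iota(x),\iota(x^\circ))\in\mathcal V\}.$$
By Hilbert's basis theorem, $Y$ is defined by finitely many analytic equations. It is bounded, because the output from $x$ is $Ce^{tA}x+O(1)$ on $[0,T]$, uniformly in $x$.

Suppose that $Y$ is infinite. It then has an accumulation point $a$, and (T2) applied to $Y\setminus\{a\}$ gives a nonconstant analytic arc $x(s)$ in $Y$. We regard $x$, $p$ and $\xi=\Xi(p)$ as functions of $s$.

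We claim that some coordinate of $x$ is transcendental over $\mathbb C(p,\xi)$. Let $u_1,\dots,u_N$ list the entries of $Wx+b$ and the arguments of the exponentials in (4). The field $\mathbb K=\mathbb C(e^{u_1},\dots,e^{u_N})$ contains $p$ and $\xi$. If the claim fails, then $x$ and all the $u_j$ are algebraic over $\mathbb K$.

Reorder the $u_j$ so that $u_1',\dots,u_\ell'$ is a basis of the $\mathbb Q$-span of all the derivatives. Each $u_j$ is a constant plus a rational combination of $u_1,\dots,u_\ell$. So $\mathbb K$ is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_\ell})$. If $\ell=0$, this makes $x$ constant. If $\ell\ge1$, the field in (T1) has transcendence degree at most $\ell$. Both are impossible, which proves the claim.

Let $Z$ be the complex Zariski closure of the arc $\iota(x(s))$. It is irreducible because the arc is analytic, and $Z\times\{\iota(x^\circ)\}\subset\mathcal V$. By the claim, the Zariski closure of its projection to the coordinates $(p,\xi)$ has smaller dimension than $Z$. By (T5), the fiber through a point of the arc is unbounded. On this fiber, $p$ is a fixed point of $\Delta$ with positive entries and $\xi=\Xi(p)$. Hence $\{1,\dots,n\}$ is escaping, contrary to Proposition 5. $\square$

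Finiteness cannot be improved to uniqueness: the scalar system $\dot x=0$, $y=x-2\tanh x$ has three states with zero output.

## 5 THE RANK CONDITION AND MINIMAL DAMPING

We now answer Problem 1. To pass from observability to decay, we compare the damped and lossless flows, as Haraux [20] did for linear equations.

**Theorem 7 (Sharp condition for convergence).** *Let $J,C,S$ be as in Definition 2. Let $E$ be admissible, and put $r=\sup_x\|x-\nabla E(x)\|<\infty$.*

*(i) Suppose that $(J,C)$ satisfies the rank condition. Then every trajectory of (2) converges to a critical point $x_\infty\in B_r$ of $E$, and*
$$\|x(t)-x_\infty\|=O(t^{-\theta})$$
*for some $\theta>0$ that depends only on $E,J,C$. The set $\mathcal D=\{E\le\max_{B_r}E\}$ is absorbing invariant and lies in $B_{3r}$.*

*(ii) Suppose that the rank condition fails. Then for every $R>0$, some trajectory with $\|x(0)\|=R$ satisfies $\|x(t)\|\ge R-\|J\|rt$ for all $t\ge0$. In particular, the model with zero weights and biases has no absorbing invariant set.*

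*Proof.* (i) **Undamped motions.** Write $g=x-\nabla E$, and let $\Phi^t$ be the flow of $J\nabla E$. By Proposition 4, this flow is complete and analytic. Hence
$$\Lambda(x)=\int_0^1\|C\nabla E(\Phi^t(x))\|^2\,dt$$
is real analytic. By analyticity in time, its zero set $Z$ consists of the states for which
$$\dot x=Jx-Jg(x),\qquad y=Cx-Cg(x)$$
has identically zero output. So $Z$ is invariant under $\Phi^t$, and it is finite by Theorem 6. Each point of $Z$ is therefore at rest and satisfies $J\nabla E=0$ and $C\nabla E=0$. The rank condition gives $\nabla E=0$.

Conversely, all critical points belong to $Z$. They satisfy $x=g(x)$, so $Z\subset B_r$. Since $E-\frac12\|x\|^2$ is $r$-Lipschitz, $E$ is radially unbounded and $Z$ is nonempty.

**Convergence.** By (3), a trajectory of (2) stays in a compact sublevel set of $E$. On that set, $S$ is bounded and its symmetric part is uniformly positive definite. Since $\dot x=J\nabla E-C^\top Sy$ and $\nabla E$ is globally Lipschitz, Grönwall's inequality gives
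$$\|x(t+\tau)-\Phi^\tau(x(t))\|\le K\int_t^{t+1}\|y(s)\|\,ds,\qquad0\le\tau\le1.$$
By the Cauchy–Schwarz inequality and (3),
$$\Lambda(x(t))\le K\int_t^{t+1}\|y(s)\|^2ds\le K\big[E(x(t))-E(x(t+1))\big].\tag{13}$$
The right side tends to zero. So $x(t)$ approaches the finite set $Z$, and by continuity it converges to one point $x_\infty\in Z$.

**Rate.** By (T3), $\operatorname{dist}(x,Z)^N\le K\Lambda(x)$ on $B_{r+1}$. We may take $N>2$, and $N$ depends only on $E,J,C$. Put $a(t)=E(x(t))-E(x_\infty)\ge0$. Since $\nabla E(x_\infty)=0$, we have $a(t)\le K\|x(t)-x_\infty\|^2$. For large $t$, (13) then gives
$$a(t)^{N/2}\le K\|x(t)-x_\infty\|^N\le K\,[a(t)-a(t+1)].\tag{14}$$
If $a$ vanishes at some time, the trajectory is eventually constant by (14). Otherwise, set $\beta=N/2-1$. Convexity and (14) give
$$a(t+1)^{-\beta}-a(t)^{-\beta}\ge\beta\,a(t)^{-N/2}[a(t)-a(t+1)]\ge\beta/K.$$
Thus $a(t)=O(t^{-1/\beta})$, and (14) yields the rate with $\theta=1/(N\beta)$.

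**The set $\mathcal D$.** It is compact, forward invariant, and contains $B_r$. If $\|x\|>3r$ and $x'\in B_r$, then
$$E(x)-E(x')\ge(\|x\|+\|x'\|)\Big(\frac{\|x\|-\|x'\|}{2}-r\Big)>0.$$
Hence $\mathcal D\subset B_{3r}$.

(ii) Let $\Pi$ be the orthogonal projection onto $\bigcap_l\ker(CJ^l)\ne\{0\}$. This subspace is invariant under the skew-symmetric matrix $J$, so $\Pi J=J\Pi$. Also $\Pi C^\top=0$. Therefore
$$\frac{d}{dt}\Pi x=J\Pi x-J\Pi g(x),$$
and $\|\Pi x\|$ changes at a rate of at most $\|J\|r$. It suffices to start in the range of $\Pi$. When all weights and biases vanish, $r=0$. $\square$

**Corollary 8 (Minimal rank of the damping).** *Fix $J$. Among the matrices $C$ for which (2) has an absorbing invariant set for every admissible energy, the least rank equals the largest multiplicity $\mu$ of a complex eigenvalue of $J$. In particular, damping of rank one suffices when the eigenvalues of $J$ are distinct.*

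*Proof.* The matrix $J$ is diagonalizable over $\mathbb C$. The rank condition holds exactly when $C$ is injective on every eigenspace, which forces $\operatorname{rank}C\ge\mu$. For $\mu\times d$ matrices, injectivity on a given eigenspace is a nonempty Zariski-open condition. Real matrices are Zariski dense, so some real matrix satisfies all these conditions. Theorem 7 completes the proof. $\square$

**Remark 1 (Mechanical structures).** The proof of Theorem 7(i) uses only that $x-\nabla E$ is a network map. Suppose that $E=\frac12x^\top Px-U(x)$, where $P\succ0$ and $\nabla U$ is a network map. The substitution $\tilde x=P^{1/2}x$ reduces this case to the previous one. The rank condition then says that $\dot x=JPx$ has no nonzero solution with $CPx\equiv0$.

This holds for a chain of masses and linear springs attached to a wall, with one damper on the first mass: if that mass is at rest, so is the next, and so on. Such a chain therefore still comes to rest after any softmax or tanh network of the positions is added to its potential.

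## 6 LIMITS OF THE GUARANTEE

**Setting.** All examples have $d=3$, $S=1$ and $C=(1,0,3)$. Except in Proposition 11, we take
$$J=\begin{pmatrix}0&1&0\\-1&0&0\\0&0&0\end{pmatrix}.$$
The rank condition holds, since $CJ=(0,1,0)$ and $CJ^2=(-1,0,0)$.

With one unit in the first hidden layer, weight vector $w=(\frac12,0,\frac12)^\top$ and zero biases, the energy has the form
$$E(x)=\tfrac12\|x\|^2-\gamma(z),\qquad z=w^\top x.$$
We normalize $\gamma(0)=0$ and put $\phi(z)=z-\gamma'(z)$. Direct computation gives
$$y=2x_3+2\phi(z),\qquad\dot x_3=-3y,\qquad\dot E=-y^2.\tag{15}$$
If the first unit is tanh and it feeds a single unit $\Psi_3$ with weight one, then
$$\phi(z)=(1-u^2)\big(\psi(u)-\Psi_3(u)\big),\qquad u=\tanh z,\qquad\psi(u)=\frac{\operatorname{artanh}u-u}{1-u^2}.\tag{16}$$
The function $\psi$ is odd and has nonnegative Taylor coefficients.

The first example shows that the rate in Theorem 7 can be replaced neither by an exponential nor by a fixed power.

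**Proposition 9 (Arbitrarily slow power laws).** *For every integer $\nu\ge2$, there is an admissible energy with one tanh unit and one polynomial unit of degree $2\nu-1$ with the following property. On a nonempty open set of initial states, $x(t)\to0$ and*
$$\liminf_{t\to\infty}\,t^{1/(4\nu)}\|x(t)\|>0.$$

*Proof.* Let $\Psi_3$ be the Taylor polynomial of $\psi$ of degree $2\nu-1$. It is nondecreasing, so its primitive is convex. Both $\gamma'(z)$ and $\phi(z)$ have the sign of $z$. Hence $0\le z\gamma'(z)\le z^2\le\frac12\|x\|^2$, which gives
$$\tfrac14\|x\|^2\le E(x)\le\tfrac12\|x\|^2,\qquad x^\top\nabla E(x)\ge\tfrac12\|x\|^2.$$
The origin is thus the only critical point, and all trajectories converge to it by Theorem 7.

By (16), $\phi'(z)=O(z^{2\nu})$. Also $\dot z=O(\|x\|)$. So there is $K_0>0$ such that, on $\{E\le1\}$,
$$\dot y=-6y+2\phi'(z)\dot z,\qquad|2\phi'(z)\dot z|\le K_0E^{\nu+1/2}.$$
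Along a nonzero trajectory, $v=y/E^{\nu+1/2}$ therefore satisfies
$$\big|\dot v+6v-(\nu+\tfrac12)E^{2\nu}v^3\big|\le K_0.$$
Consider initial states with $0<E<1$, $(\nu+\frac12)K_0^2E^{2\nu}<1$ and $|v|<K_0$. They form an open set, which contains $(0,s,0)$ for small $s>0$.

Since $E$ is nonincreasing, $\dot v\le-4K_0$ at $v=K_0$ and $\dot v\ge4K_0$ at $v=-K_0$. Thus $|v|\le K_0$ for all time, and $\dot E\ge-K_0^2E^{2\nu+1}$. Integration gives
$$\tfrac12\|x(t)\|^2\ge E(x(t))\ge\big(E(x(0))^{-2\nu}+2\nu K_0^2t\big)^{-1/(2\nu)}.\qquad\square$$

The architecture of [1] allows any bounded first activation and arbitrary deeper ones. The next example shows that Theorem 7 does not hold in that generality, even for analytic activations.

**Proposition 10 (Undamped oscillations for other activations).** *For the above $J$, $C$ and $S$, each of the following architectures has weights for which (2) has a nonconstant periodic orbit:*

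- *(i) one hard-tanh unit, $\Psi_2(z)=\max\{-1,\min\{1,z\}\}$;*
- *(ii) one tanh unit, followed by one unit with a suitable nondecreasing $C^\infty$ activation;*
- *(iii) one normalization layer of width two, $\Psi_2(z)=z/\sqrt{1+\|z\|^2}$.*

*In cases (i) and (ii), a nonempty open set of initial states fails to converge.*

*Proof.* In case (i), $\phi=0$ on $[-1,1]$. In case (ii), choose $\Psi_3$ equal to $\psi$ on $[-\frac12,\frac12]$, so that $\phi=0$ near $0$ by (16). In both cases the system is linear near the origin, with $\dot x_3=-6x_3$. On the plane $x_3=0$ it reads
$$\dot x_1=x_2,\qquad\dot x_2=-\tfrac34x_1.$$
Its eigenvalues are $-6$ and $\pm\frac{\sqrt3}{2}\mathrm i$. Every sufficiently small initial state stays in the linear region. Unless it lies on the stable eigenline, it approaches a nonconstant periodic orbit.

In case (iii), take
$$E(x)=\tfrac12\|x\|^2-\sqrt{1+\|W_2x\|^2},\qquad W_2=\frac1{\sqrt2}\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix}.$$
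On the circle $x_3=0$, $x_1^2+x_2^2=6$, the square root equals $2$ and $\nabla E=\frac14(3x_1,3x_2,-x_1)^\top$. Hence $y=0$ and $\dot x=\frac34(x_2,-x_1,0)^\top$ there. The circle is a periodic orbit. $\square$

Finally, the gain $S$ may be any learned function of the state allowed by Definition 2, but the interconnection does not enjoy the same freedom.

**Proposition 11 (State-dependent interconnection).** *There are an energy with one tanh unit and a skew-symmetric network map $J(x)$ with the following properties. The pair $(J(x),C)$ satisfies the rank condition at every $x$. Yet for every $R>0$, the system*
$$\dot x=(J(x)-C^\top C)\nabla E(x)$$
*has a trajectory with $\|x(t)\|\ge R$ for all $t\ge0$.*

*Proof.* Let $\gamma(z)=\log\cosh z$, and put $s=1-\tanh^2z\in(0,1]$. The output $y=C\nabla E=x_1+3x_3-2\tanh z$ has gradient
$$n(x)=(1-s,\ 0,\ 3-s)^\top.$$
Define $J(x)v=n(x)\times v$. With $c=C^\top$, we have
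$$n^\top c=10-4s>0,\qquad n\times c=(0,2s,0)^\top\ne0.$$
So $Jc$ and $J^2c$ span $n^\perp$, while $c\notin n^\perp$. This is the rank condition.

Along trajectories,
$$\dot y=n^\top(n\times\nabla E-cy)=-(10-4s)y.$$
The trajectory from $(0,R,0)$ therefore has $y\equiv0$ and $E\equiv R^2/2$. Since $E\le\frac12\|x\|^2$, it satisfies $\|x(t)\|\ge R$. $\square$

## 7 CONCLUSIONS

For admissible hybrid energies with constant $J$ and $C$, the positive definite damping assumed in [1] can be reduced exactly to Kalman's rank condition. A single linear-algebra test, made before training, then guarantees convergence for all weights at some power-law rate. The guarantee depends on the form of the activations: boundedness and monotonicity do not suffice, even together with analyticity.

Two questions remain open. Our proof gives no explicit value for the decay exponent, and its worst-case dependence on width and depth is unknown. Also, the rank condition in Proposition 11 degenerates at infinity. We do not know whether a uniform version of it restores convergence when $J(x)$ is a network map.

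## REFERENCES

[1] S. Betteti and L. Laurenti. Hybrid energy-based models for physical AI: provably stable identification of port-Hamiltonian dynamics. arXiv:2604.00277, 2026.

[2] J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *Proc. Natl. Acad. Sci. USA* 81, 1984.

[3] D. Krotov and J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. arXiv:2008.06996, 2020.

[4] S. Betteti, M. Lahijanian and L. Laurenti. Safe-by-design learning via energy-based neural networks. arXiv:2609.36942, 2026.

[5] F. J. Roth, D. K. Klein, M. Kannapinn, J. Peters and O. Weeger. Stable port-Hamiltonian neural networks. arXiv:2502.02480, 2025.

[6] B. Nguyen, N. T. Nguyen and T. X. Nghiem. Structure- and stability-preserving learning of port-Hamiltonian systems. arXiv:2604.13297, 2026.

[7] S. Heilig, J. Püttschneider, M. Itani, A. Fischer and T. Faulwasser. Port-Hamiltonian neural networks for systems with multiple asymptotically stable equilibria. arXiv:2610.01356, 2026.

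[8] F. Achleitner, A. Arnold and V. Mehrmann. Hypocoercivity and controllability in linear semi-dissipative Hamiltonian ordinary differential equations and differential-algebraic equations. *ZAMM* 103, 2023.

[9] C. I. Byrnes, A. Isidori and J. C. Willems. Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems. *IEEE Trans. Automat. Control* 36, 1991.

[10] F. Albertini and E. D. Sontag. State observability in recurrent neural networks. *Systems Control Lett.* 22, 1994.

[11] D. L. Lukes. Global controllability of nonlinear systems. *SIAM J. Control* 10, 1972.

[12] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[13] Wang. Preprint on the finiteness of the critical set of homoscedastic Gaussian mixtures, 2026. Cited here through [14], where it is reference 19.

[14] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

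[15] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[16] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

[17] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[18] I. R. Shafarevich. *Basic Algebraic Geometry 1*, 3rd ed. Springer, 2013.

[19] E. H. Kerner. Universal formats for nonlinear ordinary differential systems. *J. Math. Phys.* 22, 1981.

[20] A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.* 46, 1989.
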